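# The Price of Non-Additivity in Power-Down Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a device with several sleep states should power down during an idle period of unknown length. The best deterministic competitive ratio is known to be 2 for additive transition costs and 4 in general. We determine it for every degree of non-additivity in between. A system has *overhead* at most $\theta\in[0,1]$ if stopping at an intermediate state wastes at most a $\theta$ fraction of the cost of entering that state. The best deterministic ratio that can be guaranteed for these systems is exactly $(2-\theta)/(1-\theta)$ for $\theta\le(3-\sqrt5)/2$, and exactly $(1+\sqrt\theta)^2$ for larger $\theta$. For $\theta\ge0.335$, the best randomized ratio is the root $\beta>1$ of $\beta\ln\beta-\beta+1=\theta$. For smaller positive $\theta$ we prove randomized upper and lower bounds that leave a small gap. We also compute a deterministic strategy within $\epsilon$ of the best for a given system with $k$ sleep states, in time $O(k^2\log(1/\epsilon))$ in general and $O(k\log(1/\epsilon))$ when the overhead is uniform.

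## 1 Introduction

A ski shop offers a range of equipment, and the more you spend up front, the less each day on the slopes costs you. You do not know how long your interest in skiing will last, so you expect to upgrade as you go. If the shop takes back old equipment at its full price, you can afford to upgrade in small steps. If it takes back nothing, every purchase you outgrow is wasted, and you should upgrade rarely. What should you do if it refunds two thirds of the price?

The same question arises in power management. An idle device can descend through sleep states that draw less and less power, but each transition costs energy, and the device does not know when it will next be needed. Reaching a deep state by way of a shallow one may cost more than going there directly. This excess plays the role of the money lost on a trade-in.

Tight guarantees are known when nothing is lost and when everything may be lost. A device that loses a little at each stop has so far been covered by the guarantee for one that loses everything. This paper shows how the achievable ratio depends on the size of the loss. For example, if at most a third is lost, the deterministic ratio is 2.5 rather than 4, however many states the device has.

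## 2 Previous work and new results

With one sleep state, the problem is ski rental. Its optimal ratio is 2 for deterministic strategies and $e/(e-1)$ for randomized ones. The second constant also holds for *probability-based* strategies, which know the distribution of the idle period and are compared with the expected offline cost [11]. These guarantees extend to any number of states when the transition costs are additive [10, 13].

Augustine, Irani and Swamy [1] studied general transition costs. They gave a $(3+2\sqrt2)$-competitive strategy for every system. They also gave an $O(k^2\log k\log(1/\epsilon))$-time algorithm that finds a deterministic strategy within an additive $\epsilon$ of the best ratio for a given system.

The worst case over all systems is now settled. The 4-competitive strategies of Bejerano, Cidon and Naor [5] and Damaschke [8] apply to every system, as Lotker, Patt-Shamir and Rawitz observed [13], and Meng [14] recently proved that 4 is optimal. The randomized ratio is $e$, by the upper bound of [13] and the lower bound of Azar, Cohen and Roytman [3]. Better deterministic bounds hold for a fixed number of states [9, 14], but they tend to 4 as that number grows. A better guarantee for arbitrarily many states must therefore use some other property of the system.

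Let $d_{i,j}$ be the cost of moving from state $s_i$ to a deeper state $s_j$, and let $D_i=d_{0,i}$. The *overhead* of a system is the least $\theta\ge0$ such that

$$D_i+d_{i,j}-D_j\le\theta D_i\qquad\text{for all }0<i<j.\tag{1}$$

In the model of [1], recalled in Section 3, every system has overhead at most 1. The overhead is *uniform* if equality holds throughout (1). Additive systems have uniform overhead 0. Systems with $d_{i,j}=D_j$, which arise in capital investment [2, 8], have uniform overhead 1. Define

$$R(\theta)=\begin{cases}\dfrac{2-\theta}{1-\theta}&\text{if }0\le\theta\le\dfrac{3-\sqrt5}{2}\approx0.382,\\[2mm](1+\sqrt\theta)^2&\text{otherwise.}\end{cases}$$

For $\theta>0$, let $\beta(\theta)$ be the root $\beta>1$ of $\beta\ln\beta-\beta+1=\theta$. We prove the following.

- Every system with overhead at most $\theta$ has an $R(\theta)$-competitive deterministic strategy, computable in $O(k)$ time (Theorem 3). This bound is tight for every $\theta\in[0,1]$ (Theorem 11). It is below 4 whenever $\theta<1$.

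- For $0.335\le\theta\le1$, the optimal ratio over these systems is exactly $\beta(\theta)$, for both randomized and probability-based strategies (Corollary 13). In particular, every system with overhead below 1 admits a ratio below $e$. For $0<\theta<0.335$ we prove upper and lower bounds (Theorems 9 and 12), but leave the exact value open.

- A deterministic strategy within $\epsilon$ of the best for a given system can be found in time $O(k^2\log(1/\epsilon))$, and in time $O(k\log(1/\epsilon))$ if the overhead is uniform (Theorem 5). These improve on [1] by factors of $\log k$ and $k\log k$. The latter running time was known for the different problem of finding a near-optimal randomized strategy for an additive system [13].

The table gives numerical values of the bounds. Its first and last columns are the previously known cases.

| $\theta$ | 0 | 0.1 | 0.2 | 0.3 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|---|
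| deterministic | 2 | 2.111 | 2.25 | 2.429 | 2.914 | 3.482 | 4 |
| randomized | 1.582 | 1.655–1.658 | 1.749–1.752 | 1.871–1.873 | 2.156 | 2.455 | 2.718 |

Two other lines of work are related. Levi and Patt-Shamir [12] solve a non-additive problem with two options, each with its own start-up cost. A proportional penalty for abandoning an earlier choice also appears in online selling with cancellations [4, 7], a maximization problem with no running costs.

## 3 Preliminaries

We use the model and normalizations of [1]. A system has states $s_0,\dots,s_k$ with power rates $\kappa_0>\dots>\kappa_k\ge0$, and starts in $s_0$. Power-up costs are folded into the costs $d_{i,j}$ for $i<j$, and $D_0=0$. We assume that

$$D_j-D_i\le d_{i,j}\le D_j.$$

The first inequality says that the direct route from $s_0$ is cheapest. The second holds because the device can always travel by way of $s_0$.

The offline cost of an idle period of length $t$ is the concave function $OPT(t)=\min_i(D_i+\kappa_it)$. As in [1], we assume that each state attains this minimum on an interval of positive length. This loses no generality in Theorems 3 and 9, since deleting the other states preserves $OPT$ and (1).

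Put $\Delta_i=D_i-D_{i-1}$ and $b_i=\Delta_i/(\kappa_{i-1}-\kappa_i)$, with $b_0=0$ and $b_{k+1}=\infty$. Then $0<b_1<\dots<b_k$, and $s_i$ is optimal between $b_i$ and $b_{i+1}$. We will use the standard decomposition into two-state systems (see [13]):

$$OPT(t)=\kappa_kt+\sum_{i=1}^k\frac{\Delta_i}{b_i}\min(t,b_i).\tag{2}$$

A strategy $\mathcal A$ consists of indices $0=i_0<\dots<i_n$ and times $0\le t_1\le\dots\le t_n$. It enters $s_{i_l}$ at time $t_l$, and pays for this transition if the idle period is longer than $t_l$. We write $\mathcal A(t)$ for its cost, and call it $\rho$-competitive if $\mathcal A(t)\le\rho\,OPT(t)$ for all $t>0$. A randomized strategy is a distribution over strategies and is charged its expected cost. Running times count arithmetic operations and comparisons.

The following criterion is essentially Lemmas 2 and 3 of [1].

**Lemma 1** *Let $\rho\ge1$. A strategy is $\rho$-competitive if and only if its cost immediately after each transition, at time $t_l$, is at most $\rho\,OPT(t_l)$, and its last state has rate at most $\rho\kappa_k$.*

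**Proof :** For necessity, let $t\downarrow t_l$ and $t\to\infty$. For sufficiency, consider $\rho\,OPT-\mathcal A$. Before the first transition, and between consecutive transitions, it is concave and nonnegative at both ends. After the last transition it is nondecreasing. ■

## 4 A simple $R(\theta)$-competitive strategy

We divide the online cost into two accounts. One holds $D_j$, where $s_j$ is the current state. The other holds the running cost and the waste from earlier stops. At each transition we keep these within $r\cdot OPT$ and $c\cdot OPT$ respectively. The next lemma finds the best parameters for the argument.

**Lemma 2** *$R(\theta)=\min\{r+c:\ r\ge1,\ c\ge1,\ c(1-1/r)\ge\theta\}$.*

**Proof :** Feasibility requires $c>\theta$, and the least feasible $r$ is then $c/(c-\theta)$. With this choice,

$$r+c=1+\theta+(c-\theta)+\frac{\theta}{c-\theta}.$$

This is convex in $c$ and is minimized over the feasible range at $c=\max(1,\theta+\sqrt\theta)$. Substituting gives $R(\theta)$, since $\theta+\sqrt\theta\le1$ exactly when $\theta\le(3-\sqrt5)/2$. ■

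Fix an optimal pair $(r,c)$. As in the doubling strategies of [5, 8], we leave each state at a time for which it is the offline optimum. However, we choose the states backwards from $s_k$, and we let the price of a state determine when it is entered.

For $j\ge1$, let $T_j$ be the first time at which $OPT(T_j)=D_j/r$. Since $OPT(b_j)\ge D_j$, we have $0<T_j\le b_j$. The *parent* of $j$ is the smallest index of a state that is optimal at $T_j$. It is less than $j$, because $T_j\le b_j$. Following parents from $k$ down to 0 gives a sequence $0=i_0<\dots<i_n=k$. The strategy enters $s_{i_l}$ at time $t_l=T_{i_l}$. These times increase, because the $D_j$ do.

Let $W_l$ be the running cost up to time $t_l$ plus $\theta\sum_{m<l}D_{i_m}$. We claim that $W_l\le c\,OPT(t_l)$. State $s_0$ is optimal at $t_1$, so $W_1=\kappa_0t_1=OPT(t_1)$. For $1\le l<n$, write $j=i_l$. Then $OPT(t_l)=D_j/r$ and $OPT(t_{l+1})=D_j+\kappa_jt_{l+1}$, so

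$$\begin{aligned}W_{l+1}-W_l&=\kappa_j(t_{l+1}-t_l)+\theta D_j\\&\le c\,\kappa_jt_{l+1}+c(1-1/r)D_j\\&=c\big(OPT(t_{l+1})-OPT(t_l)\big).\end{aligned}$$

The claim follows by induction.

By (1), the first $l$ transitions cost at most $D_{i_l}+\theta\sum_{m<l}D_{i_m}$ in total. The online cost just after the $l$th transition is therefore at most $D_{i_l}+W_l\le(r+c)\,OPT(t_l)$. The strategy ends in $s_k$, so Lemma 1 applies. Finally, all the $T_j$ and all parents are found by merging the sorted lists $(D_j/r)_j$ and $(OPT(b_i))_i$. We have proved the following.

**Theorem 3** *Every system with overhead at most $\theta$ has an $R(\theta)$-competitive deterministic strategy, and given $\theta$, one can be computed in $O(k)$ time.*

## 5 A faster near-optimal deterministic algorithm

A particular system may admit a ratio below $R(\theta)$. The algorithm of [1] finds the best ratio by bisection, using a dynamic program over earliest transition times to test each candidate $\rho$. We restate that program and then evaluate it in time linear in the size of the system's description.

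Fix $\rho\ge1$ and define the concave functions $f_i(t)=\rho\,OPT(t)-\kappa_it$. Set $E_0=a_0=0$, and for $j\ge1$ let

$$E_{i,j}=\min\{t\ge0:f_i(t)\ge a_i+d_{i,j}\},\qquad E_j=\min_{i<j}E_{i,j},\qquad a_j=f_j(E_j).$$

The minimum of an empty set is $\infty$, and $a_j=\infty$ if $E_j=\infty$.

**Lemma 4** *We have $E_{i,j}\ge E_i$ for all $i<j$. A $\rho$-competitive strategy exists if and only if $E_j<\infty$ for some $j$ with $\kappa_j\le\rho\kappa_k$. In that case, one is obtained by tracing the minimizers back from $j$.*

**Proof :** Suppose inductively that $a_i\ge0$ for $i<j$. Note that $f_i(0)=0$ and $d_{i,j}>0$. If $E_{i,j}$ is finite, concavity shows that $f_i$ increases on $[0,E_{i,j}]$. Hence so does $f_j(t)=f_i(t)+(\kappa_i-\kappa_j)t$. It follows that $a_j\ge0$ and $f_j\le a_j$ on $[0,E_j]$, which gives $E_{j,h}\ge E_j$ for every $h>j$.

Tracing minimizers therefore gives a valid strategy. Its cost just after entering a state $s_h$ is exactly $\rho\,OPT(E_h)$, so Lemma 1 proves sufficiency.

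Conversely, take a $\rho$-competitive strategy, and write its cost while in $s_{i_l}$ as $\alpha_l+\kappa_{i_l}t$. We show that $a_{i_l}\le\alpha_l$, which is clear for $l=0$. Let $i=i_{l-1}$ and $j=i_l$. By Lemma 1 and induction, $f_i(t_l)\ge\alpha_{l-1}+d_{i,j}\ge a_i+d_{i,j}$. Thus $E_j\le E_{i,j}\le t_l$, and

$$a_j\le f_j(E_{i,j})=a_i+d_{i,j}+(\kappa_i-\kappa_j)E_{i,j}\le\alpha_{l-1}+d_{i,j}+(\kappa_i-\kappa_j)t_l=\alpha_l.$$

So $E_{i_n}$ is finite, and $\kappa_{i_n}\le\rho\kappa_k$ by Lemma 1. ■

**Theorem 5** *A deterministic strategy whose ratio is within an additive $\epsilon\le1/2$ of the best for a given system can be computed in time $O(k^2\log(1/\epsilon))$. If the overhead is uniform, the time is $O(k\log(1/\epsilon))$.*

**Proof :** By Theorem 3 we may bisect on $[1,4]$. It suffices to compute all the $E_j$ for one $\rho$ in time $O(k^2)$, or $O(k)$ in the uniform case.

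For a general system, let $p_i$ be the first of $b_0,\dots,b_k$ at which $f_i$ has nonpositive right slope, or $\infty$ if there is none. These values take $O(k^2)$ time to find. For $l\le k$, we have $E_{i,j}\le b_l$ exactly when $f_i(\min(b_l,p_i))\ge a_i+d_{i,j}$, which is a constant-time test.

To compute $E_j$, start with $l=k$. For each $i<j$ in turn, decrease $l$ for as long as $E_{i,j}\le b_l$. The pointer never increases, so this takes $O(k)$ time and ends with $b_l<E_j\le b_{l+1}$. Every $f_i$ is linear on this interval, so

$$E_j=\min\Big\{\frac{a_i+d_{i,j}-\rho D_l}{\rho\kappa_l-\kappa_i}:\ i<j,\ \rho\kappa_l>\kappa_i\Big\}.$$

This also takes $O(k)$ time.

For uniform overhead $\theta$, define the lines $\ell_i(t)=a_i-(1-\theta)D_i+\kappa_it$. Then $E_j$ is the first time at which $\rho\,OPT(t)-\min_{i<j}\ell_i(t)$ reaches $D_j$. Moreover $E_{j+1}\ge E_j$, because $E_{i,j+1}\ge E_{i,j}$ for $i<j$, and $E_{j,j+1}\ge E_j$ by Lemma 4.

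We can therefore sweep forward in time, keeping the unswept part of the lower envelope of the lines in a double-ended queue. On a common linear piece of the envelope and $OPT$, one constant-time step either finds the next $E_j$ or passes the end of the piece. Once $E_j$ is found, we insert $\ell_j$. It has the smallest slope so far, so it enters at the back, after the pieces it dominates are removed. If the sweep reaches infinity, all remaining $E_j$ are infinite. Each line is inserted and removed at most once, and each $b_l$ is passed at most once, for a total time of $O(k)$. ■

## 6 Probability-based and randomized strategies

Put

$$q(\mu)=\frac{e^\mu-1+\theta}{\mu}.$$

Throughout this section the system has overhead at most $\theta$, and $\rho>1$ and $\mu>0$ satisfy

$$q(\mu)\le\rho\qquad\text{and}\qquad\rho\ln\frac{\rho}{\rho-1}\le\frac{e^\mu-1}{\mu}.\tag{3}$$

We first achieve ratio $\rho$ when the distribution of the idle period is known, and then apply the minimax theorem.

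We use a randomly shifted geometric grid, as in randomized doubling [6, 13]. Those strategies place the grid on the offline cost. Ours places it on the probability that the idle period is still running, so the expected waste from later transitions is a geometric series. We also convexify the distribution, in the spirit of Myerson's ironing [15]. This makes the hazard rate monotone and reduces the analysis to an inequality in one variable.

### 6.1 Convexifying the distribution

Let the idle length $\tau>0$ have finite support. Write

$$P(t)=\Pr[\tau>t],\qquad G(t)=\mathbb E\min(\tau,t)=\int_0^tP(s)\,ds.$$

Let $\varphi:[0,\mathbb E\tau]\to[0,1]$ be the lower convex hull of the points $(G(t),P(t))$, where $t$ ranges over 0 and the support of $\tau$. This function is piecewise linear and decreases strictly from 1 to 0. Since $P$ is constant between support points, $\varphi(G(t))\le P(t)$ for all $t\ge0$.

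For $y\ge0$, define

$$g(y)=\varphi^{-1}(e^{-y}),\qquad w(y)=\frac1{|\varphi'(g(y))|},$$

using right derivatives. For $y<0$, put $g(y)=w(y)=0$. By convexity, $w$ is a nondecreasing step function with finitely many steps, and it is positive on $[0,\infty)$. We have the first identity below, and we define $B$ by the second:

$$g(y)=\int_{-\infty}^ye^{-v}w(v)\,dv,\qquad B(y)=\int_{-\infty}^yw(v)\,dv.\tag{4}$$

**Lemma 6** *We have $g(y)\le G(B(y))$ for all $y\ge0$. Moreover, there is a random nondecreasing function $T$ from $\mathbb R$ to $\{0\}\cup\operatorname{supp}\tau$ such that, for every $y$,*

$$\mathbb E\,G(T(y))=g(y)\qquad\text{and}\qquad\mathbb E\,P(T(y))\le e^{-y}.$$

**Proof :** Since $g(y)<\mathbb E\tau$, there is a $t$ below the largest support point with $G(t)=g(y)$. Changing variables twice gives

$$B(y)=\int_0^{g(y)}\frac{d\gamma}{\varphi(\gamma)}=\int_0^t\frac{P(s)}{\varphi(G(s))}\,ds\ge t.$$

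This proves the first claim.

For the second, draw one uniform $V\in[0,1]$. For $y\ge0$, the point $(g(y),e^{-y})$ is a convex combination of two consecutive vertices of the hull. Let their times be $t'<t''$ and their weights be $1-\alpha$ and $\alpha$, with $0\le\alpha<1$. Set $T(y)=t''$ if $V<\alpha$, and $T(y)=t'$ otherwise. For $y<0$, set $T(y)=0$. This function is nondecreasing for each $V$ and has the required expectations. ■

**Lemma 7** *For every $y>0$,*

$$\frac1\mu\int_0^\mu g(y-v)\,dv+\rho e^{-y}B(y)\le\rho\,g(y).$$

**Proof :** By (4), both sides are linear in $w$. On $(-\infty,y)$, the function $w$ is a nonnegative combination of indicators of intervals $[y-a,\infty)$ with $a>0$. It suffices to treat one such indicator. After multiplication by $e^y$, the inequality becomes $H(a)\ge0$, where

$$H(a)=\rho(e^a-1-a)-\frac1\mu\int_0^\mu\max(e^a-e^v,0)\,dv.$$

For $a\ge\mu$,

$$H(a)=(\rho-1)e^a-\rho-\rho a+\frac{e^\mu-1}{\mu}.$$

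Over all real $a$, this expression is smallest when $e^a=\rho/(\rho-1)$. Its value there is $(e^\mu-1)/\mu-\rho\ln(\rho/(\rho-1))$, which is nonnegative by (3).

For $0\le a\le\mu$,

$$H'(a)=e^a\big[\rho(1-e^{-a})-a/\mu\big].$$

The bracket is concave and vanishes at 0, so once it is negative it stays negative. The minimum of $H$ on $[0,\mu]$ is therefore at an endpoint. We have $H(0)=0$, and $H(\mu)\ge0$ by the previous case. ■

### 6.2 The strategy

Define $0<y_1<\dots<y_k$ by $B(y_i)=b_i$. Draw $U$ uniformly from $[0,1)$, with $U$, $T$ and $\tau$ independent. Let $Y_i$ be the largest point of the grid $\mu(\mathbb Z+U)$ that is at most $y_i$.

Sleep states with the same value of $Y_i$ form a block of consecutive states. The strategy handles the blocks in order. For a block with common value $Y$, it moves at time $T(Y)$ directly to the deepest state of the block. This is a valid strategy because $T$ is nondecreasing.

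**Lemma 8** *The expected cost of this strategy is at most $\rho\,\mathbb E\,OPT(\tau)$.*

**Proof :** Since $\kappa_{i-1}-\kappa_i=\Delta_i/b_i$, the running cost is

$$\kappa_k\tau+\sum_i\frac{\Delta_i}{b_i}\min\big(\tau,T(Y_i)\big).$$

By (1), a transition from $s_h$ to $s_j$ costs at most $\sum_{h<i\le j}\Delta_i+\theta\sum_{i\le h}\Delta_i$. We may thus charge index $i$ the amount $\Delta_i$ for the transition at grid point $Y_i$, and $\theta\Delta_i$ for each later transition. Each grid point $Y$ has at most one transition. Given $U$, it is paid with probability at most $e^{-Y}$, by Lemma 6. So the expected transition charge to $i$, given $U$, is at most

$$\Delta_ie^{-Y_i}\Big(1+\theta\sum_{m\ge1}e^{-m\mu}\Big)=\Delta_ie^{-Y_i}\,\frac{e^\mu-1+\theta}{e^\mu-1}.$$

The difference $y_i-Y_i$ is uniform on $[0,\mu)$, so this bound averages to $\Delta_i\,q(\mu)e^{-y_i}$. Using Lemma 6 for the running cost, and $b_i=B(y_i)$, the expected total is at most

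$$\kappa_k\mathbb E\tau+\sum_i\frac{\Delta_i}{b_i}\left[\frac1\mu\int_0^\mu g(y_i-v)\,dv+q(\mu)e^{-y_i}B(y_i)\right].$$

By (3) and Lemmas 7 and 6, the bracket is at most $\rho\,g(y_i)\le\rho\,G(b_i)$. By (2), $\mathbb E\,OPT(\tau)=\kappa_k\mathbb E\tau+\sum_i(\Delta_i/b_i)G(b_i)$. The lemma follows. ■

**Theorem 9** *If $\rho>1$ and $\mu>0$ satisfy (3), then every system with overhead at most $\theta$ has a $\rho$-competitive randomized strategy. Consequently, for every distribution of $\tau$, some deterministic strategy has expected cost at most $\rho\,\mathbb E\,OPT(\tau)$.*

**Proof :** Fix a finite set $F\subset(0,\infty)$. Consider the finite zero-sum game in which the adversary picks $t\in F$, the device picks a strategy with transition times in $\{0\}\cup F$, and the device pays $\mathcal A(t)-\rho\,OPT(t)$. By Lemma 8 and the minimax theorem, some randomized strategy satisfies $\mathbb E\mathcal A(t)\le\rho\,OPT(t)$ for all $t\in F$.

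Now allow transition times in $[0,\infty]$, where $\infty$ means that the transition never occurs. The strategies form a compact metrizable space, so the probability measures on it form a weakly compact set. For fixed $t$, the cost $\mathcal A(t)$ is bounded and lower semicontinuous in the strategy, because each transition is paid on the open set $\{t_l<t\}$. Hence the measures satisfying $\mathbb E\mathcal A(t)\le\rho\,OPT(t)$ form a closed set. We have shown that finitely many of these sets always intersect, so all of them have a common point. This proves the first claim. Averaging over $\tau$ and fixing the random choices proves the second. ■

At $\theta=0$, we may take $\rho=e/(e-1)$ and choose $\mu$ with $(e^\mu-1)/\mu=\rho$. At $\theta=1$, we may take $\rho=e$ and $\mu=1$. Theorem 9 thus contains both of the known optimal constants.

## 7 Lower bounds

### 7.1 A rent-then-bid game

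Systems with very rapidly falling rates force a strategy to keep upgrading. Such systems were used in [3], and Meng [14] used them to embed online bidding. We adapt this embedding so that it also retains the running cost in $s_0$. That extra phase produces the bounds for small $\theta$.

Fix $M>1$. A *play* is a sequence $0\le x_0\le1\le x_1<\dots<x_n=M$. Its cost against a target $x\in(0,M]$ is

$$C(x)=\min(x,x_0)+\mathbf 1[x>x_0]\,x_1+\sum_{l=1}^{n-1}\mathbf 1[x>x_l]\,\big(x_{l+1}-(1-\theta)x_l\big).$$

The player rents until $x_0$ and then bids, recovering a $1-\theta$ fraction of each unsuccessful bid.

**Lemma 10** *For every $\theta\in[0,1]$, $M>1$ and $\epsilon>0$, there are a system with uniform overhead $\theta$ and a map $t:(0,M]\to(0,\infty)$ with two properties. First, $OPT(t(x))\le(1+\epsilon)x$ for all $x$. Second, every strategy $\mathcal A$ determines a play with $C(x)\le\mathcal A(t(x))$ for all $x$.*

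**Proof :** Choose $1=D_1<\dots<D_k=M$ with $\Delta_i\le\epsilon/2$ for $i\ge2$. For a large $N$, set

$$b_i=N^{2(i-1)},\qquad\kappa_i=\sum_{j>i}\frac{\Delta_j}{b_j},\qquad d_{i,j}=D_j-(1-\theta)D_i.$$

For $x\le1$, let $t(x)=x$. Then $OPT(t(x))\le\kappa_0x\le(1+M/N^2)x$. For $D_{i-1}<x\le D_i$ with $i\ge2$, let $t(x)=Nb_i$. Then $OPT(t(x))\le D_i+\kappa_iNb_i\le x+\epsilon/2+M/N$. The first property follows for large $N$.

Given $\mathcal A$, let $x_0=\min(1,t_1)$, or $x_0=1$ if there is no transition. Let $x_l=D_{i_l}$, and append $M$ if it is missing. For $x\le1$, we have $C(x)\le\mathcal A(x)$ because $\kappa_0\ge1$.

Now let $D_{i-1}<x\le D_i$ with $i\ge2$. Suppose that $\mathcal A$ reaches a state of index at least $i$ before time $t(x)$. Then it has paid running cost at least $x_0$, as well as every transition counted in $C(x)$. Otherwise its running cost is at least $\kappa_{i-1}Nb_i\ge N\Delta_i$. For large $N$ this exceeds $1+kM$, which is an upper bound on $C(x)$. ■

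### 7.2 Deterministic strategies

**Theorem 11** *For every $\theta\in[0,1]$ and $\rho<R(\theta)$, some system with uniform overhead $\theta$ has no $\rho$-competitive deterministic strategy.*

**Proof :** Since $\epsilon$ in Lemma 10 is arbitrary, it suffices to prove the following. For each $1\le\rho<R(\theta)$ and all large $M$, no play has $C(x)\le\rho x$ for all $x$.

Suppose a play does, and put $W_l=x_0+\theta(x_1+\dots+x_l)$. Letting $x\downarrow x_l$ gives

$$W_l+x_{l+1}\le\rho x_l\qquad(0\le l<n).$$

In particular $x_0>0$. Set $c_l=W_l/x_l$ and $r_l=x_{l+1}/x_l\ge1$. Then

$$c_0=1,\qquad r_l+c_l\le\rho,\qquad c_{l+1}-c_l=\theta-c_l(1-1/r_l).$$

By Lemma 2, the function $\theta-c(1-1/r)$ is positive on the compact set $\{r,c\ge1,\ r+c\le\rho\}$. It is therefore at least some $\eta>0$ there, where $\eta$ does not depend on $M$. By induction $c_l\ge1+l\eta$, and $c_{n-1}\le\rho$ then gives $n\le1+\rho/\eta$. Hence $M=x_0r_0\cdots r_{n-1}\le\rho^{1+\rho/\eta}$, which fails for large $M$. ■

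### 7.3 Probability-based and randomized strategies

Let $\theta>0$ and $\beta=\beta(\theta)$. The derivative $q'(\mu)$ has the sign of $\mu e^\mu-e^\mu+1-\theta$. So $q$ is minimized at $\mu=\ln\beta$, where its value is $\beta$.

**Theorem 12** *Let $0<\theta\le1$, and suppose that either*

*(a) $\rho=\beta(\theta)$, or*

*(b) $\rho=q(\lambda)$, where $0<\lambda<\ln\beta(\theta)$ and $\displaystyle\int_0^1\frac{e^{\lambda v}}{\rho-1+v}\,dv=1$.*

*Then for every $\rho'<\rho$ there are a system with uniform overhead $\theta$ and a bounded random idle length $\tau$ such that every strategy has expected cost greater than $\rho'\,\mathbb E\,OPT(\tau)$. In particular, no randomized strategy for that system is $\rho'$-competitive.*

**Proof :** By Lemma 10, it suffices to find random targets $X_M\in(0,M]$ such that every play has $\mathbb E\,C(X_M)\ge(\rho-o(1))\,\mathbb EX_M$ as $M\to\infty$.

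(a) We use the usual hard distribution for bidding, $\Pr[X_M>x]=\min(1,1/x)$ for $0<x<M$. Its mean is $1+\ln M$. Since $\beta=\min q$, we have $r-1+\theta\ge\beta\ln r$ for all $r\ge1$. Therefore

$$\mathbb E\,C(X_M)\ge x_1+\sum_{l=1}^{n-1}\Big(\frac{x_{l+1}}{x_l}-1+\theta\Big)\ge\beta\ln x_1+\beta\ln\frac M{x_1}=\beta\ln M.$$

(b) We first construct the distribution. Let $\pi(u)=1/(\rho-1+u)$ on $[0,1]$, and extend $\pi$ by the linear Volterra equation

$$\rho\,\pi(u)=\int_0^1e^{\lambda v}\pi(u-1+v)\,dv\qquad(u\ge1).\tag{5}$$

By hypothesis, (5) holds at $u=1$, so the extension is continuous. It is continuously differentiable for $u>1$. Equation (5) rules out a first zero of $\pi$, so $\pi>0$. For $u>1$ the derivative $\pi'$ satisfies the same equation, and it is negative on $(0,1)$. The same argument shows that $\pi$ is decreasing.

In terms of $\zeta(u)=e^{\lambda u}\pi(u)$, we have

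$$\int_0^1\zeta=1,\qquad\rho e^{-\lambda}\zeta(u)=\int_{u-1}^u\zeta\quad(u\ge1).\tag{6}$$

Since $e^\lambda<\beta\le\rho$, the maximum of $\zeta$ on $[m,m+1]$ is at most $e^\lambda/\rho<1$ times its maximum on $[m-1,m]$. Thus $\zeta$ decays exponentially.

Define a continuous increasing function by $\xi(u)=\int_0^u\zeta$ for $u\le1$ and $\xi(u)=e^{\lambda(u-1)}$ for $u\ge1$. Let $X$ satisfy $\Pr[X>\xi(u)]=\pi(u)/\pi(0)$, and put $X_M=\min(X,M)$. A play with $x_l=\xi(u_l)$ has

$$\pi(0)\,\mathbb E\,C(X_M)=\int_0^{u_0}\pi\,d\xi+\xi(u_1)\pi(u_0)+\sum_{l=1}^{n-1}\big(\xi(u_{l+1})-(1-\theta)\xi(u_l)\big)\pi(u_l).\tag{7}$$

Next we bound (7) using a potential. For $v\ge1$ and $u\ge0$, let

$$\Phi(v)=\pi(0)+\lambda\int_0^{v-1}\zeta,\qquad K(u)=\Phi(u+1)-\zeta(u).$$

The derivative of $\xi(v)\pi(u)-\Phi(v)$ in $v$ is $\xi'(v)\big(\pi(u)-\pi(v-1)\big)$. Since $\pi$ decreases, the minimum is at $v=u+1$. This gives

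$$\xi(v)\pi(u)\ge\Phi(v)-K(u).\tag{8}$$

We have $K(0)=0$, and on $(0,1)$ we have $K'=-e^{\lambda u}\pi'=e^{\lambda u}\pi^2=\pi\xi'$. For $u\ge1$, we have $\zeta(u)=e^\lambda\xi(u)\pi(u)$, and (6) gives

$$\Phi(u+1)-\Phi(u)=\lambda\rho\,\xi(u)\pi(u)=(e^\lambda-1+\theta)\,\xi(u)\pi(u).$$

Consequently

$$K(u)=\int_0^u\pi\,d\xi\quad(u\le1),\qquad K(u)=\Phi(u)-(1-\theta)\xi(u)\pi(u)\quad(u\ge1).\tag{9}$$

By (8) and (9), the first two terms of (7) add up to at least $\Phi(u_1)$, and the $l$th term of the sum is at least $\Phi(u_{l+1})-\Phi(u_l)$. So (7) is at least $\Phi(u_n)=\Phi(1+\lambda^{-1}\ln M)$. As $M\to\infty$, this tends to $\pi(0)+\lambda(1+Z)$, where $Z=\int_1^\infty\zeta$.

It remains to compute $\mathbb EX$. Both formulas in (9) apply at $u=1$, so

$$\pi(0)\,\mathbb EX=K(1)+\lambda e^{-\lambda}Z=\pi(0)-\frac{1-\theta}{\rho}+\lambda e^{-\lambda}Z.$$

Integrate (6) over $u\ge1$, and use $u\pi(u)=1-(\rho-1)\pi(u)$ on $[0,1]$:

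$$\rho e^{-\lambda}Z=Z+\int_0^1u\,\zeta(u)\,du=Z+\frac{e^\lambda-1}{\lambda}-(\rho-1)=Z+1-\frac\theta\lambda.$$

Since $\rho\pi(0)-1=\pi(0)$, the last two displays give $\rho\,\pi(0)\,\mathbb EX=\pi(0)+\lambda(1+Z)$. Thus every play has $\mathbb E\,C(X_M)\ge(\rho-o(1))\,\mathbb EX$, and $\mathbb EX\ge\mathbb EX_M$. ■

Part (b) gives the lower ends of the three intervals in the table of Section 2, and Theorem 9 gives the upper ends. For larger overhead, the bounds coincide.

**Corollary 13** *For $0.335\le\theta\le1$, the best ratio that can be guaranteed over all systems with overhead at most $\theta$ is exactly $\beta(\theta)$, for both randomized and probability-based strategies.*

**Proof :** The lower bound is Theorem 12(a). For the upper bound, apply Theorem 9 with $\rho=\beta$ and $\mu=\ln\beta$. The first condition of (3) holds with equality, and the second reads

$$\beta\ln\frac{\beta}{\beta-1}\le\frac{\beta-1}{\ln\beta}.$$

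The left side decreases in $\beta$ and the right side increases. At $\beta=1.9235$, the left side is less than $1.4114$ and the right side is greater than $1.4117$. At the same point, $\beta\ln\beta-\beta+1<0.335$. Hence $\beta(\theta)>1.9235$ whenever $\theta\ge0.335$, and the condition holds. ■
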